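# Empirical Noise Bounds for Norm- and Noise-Agnostic Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Frequentist information-directed sampling (IDS) for heteroskedastic linear bandits needs a bound on the parameter norm and the noise level of every action. Recent work learns the first from data. We determine the cost of learning the second. Suppose that the variances of $K$ actions follow a $p$-dimensional linear model. With Gaussian noise, we learn all of them to relative error $\epsilon$ from $O(p\,\epsilon^{-2}\log(K/\delta))$ pulls. This number depends neither on the parameter norm nor on the ratio $\kappa$ of the largest to the smallest variance, whereas the previous guarantee grows as $\kappa^2$. Consequently, an algorithm that is not given the noise function can match the minimax regret of one that is, up to a factor $1+\epsilon$ and an additive term. For variances that are quadratic in $d$ features, this term is the regret of about $d^2\log K$ rounds, or $d^3\log\kappa$ rounds on a continuum of actions. We prove that both orders are necessary.

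**Keywords and phrases:** Linear bandits, unknown heteroskedastic noise, information-directed sampling, experimental design, lower bounds.

## Contributions

1. We give a sampling procedure that bounds the whole noise function to within a factor $1+\epsilon$, at a cost free of the parameter norm and of $\kappa$.
   *Context:* The procedure of Weltz et al. (2023) needs prior bounds on the variances, and its cost has a factor $\kappa^2$.
2. We show that, for every finite action set, an unknown noise function adds only a start-up term to $1+\epsilon$ times the best attainable regret. This holds with or without a norm bound.
   *Context:* Kirschner and Krause (2018) and Suder and Laber (2025) take the noise function as an input.
3. We prove matching lower bounds for estimation and for regret.
   *Context:* To our knowledge, the regret cost of an unknown parametric noise function had not been determined.

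## 1 Introduction

In a heteroskedastic linear bandit, some actions are observed much more precisely than others. IDS can exploit this by playing a quiet action for its information even when its reward is poor (Russo and Van Roy, 2018; Kirschner and Krause, 2018). Its frequentist version must be given a bound on the norm of the reward parameter, together with the function $\rho$ that specifies the noise level of each action. Suder and Laber (2025) propose to refine the norm bound with accumulating data. Their algorithm still requires $\rho$.

Learning $\rho$ is harder than learning the norm. The estimate must have small *relative* error, since the quietest actions can matter most, and the learner does not know which actions those are. Sampling every action is infeasible when there are many. Fitting a variance model on a fixed design gives errors on the scale of the *largest* variance, so its guarantee deteriorates as heteroskedasticity becomes more useful.

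We show that adaptive sampling removes this dependence. Each round of our procedure fits a weighted regression, reports variances only where the fit is precise in relative terms, and moves its sampling toward the remaining actions. Logarithmically many rounds suffice, however widely the variances are spread. Any algorithm designed for known noise can then be run with the resulting bound. Our lower bounds show that, in the worst case, no algorithm avoids linear regret over a period of comparable length.

Section 2 discusses earlier work, and Section 3 fixes the model. Section 4 reviews the existing approach to estimating the noise function. Section 5 presents our procedure, and Section 6 derives its consequences for regret. Section 7 gives the lower bounds. All proofs are in the Supplementary Materials.

## 2 Related works

The closest work is that of Weltz et al. (2023), who study best-arm identification with variances $\phi(a)^\top\Sigma\phi(a)$ for unknown $\Sigma$. They approach the known-variance sample complexity at an additive cost of order $\kappa^2d^2\log(K/\delta)$. The same variance model appears in policy evaluation (Mukherjee et al., 2024) and in bandits with parameter noise (Ezer et al., 2026). Chaudhuri et al. (2017) and Baby et al. (2023) study its rank-one version for regression with Gaussian covariates.

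Variance-adaptive algorithms bound regret through the total variance of the observed rewards (Zhao et al., 2023; Jun and Kim, 2024). Such bounds do not capture what a learner gains by seeking out quiet actions. Zhao et al. (2026) go beyond total variance for simple regret, and Bhat et al. (2026) learn to use the best of several noisy sources. Gales et al. (2022) remove the norm bound when the noise level is known and constant.

Our method borrows two ideas. The leave-one-out bound on leverage scores is the one that Cohen et al. (2015) use for matrix approximation. Boosting a learner that may abstain comes from active classification and point location (Kane et al., 2017; Hopkins et al., 2020), and our reweighting and voting step follows the latter paper. To apply these ideas without losing a logarithmic factor, we need regression with weights estimated from a constant number of replicates. Carroll and Cline (1988) study such weights asymptotically. Our Lemma 1 gives a finite-sample bound for every design.

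## 3 Setup and notation

At time $t$ the learner plays $A_t\in\mathcal A$ and observes
$$Y_t=\langle\phi(A_t),\theta^*\rangle+\eta_t .$$
The features $\phi(a)\in\mathbb R^d$ are known, nonzero and not all equal, and they form a compact set. For the upper bounds we may assume that they span $\mathbb R^d$. If $\mathcal A$ is finite, we write $K=|\mathcal A|$. The gap of $a$ is $\Delta(a)=\max_b\langle\phi(b)-\phi(a),\theta^*\rangle$, the largest gap is $\Delta_{\max}$, and the regret is $\mathcal R_T=\mathbb E\sum_{t\le T}\Delta(A_t)$.

Each pull of $a$ draws fresh noise from a fixed mean-zero distribution with variance
$$v(a)=\rho(a)^2=\langle z(a),w^*\rangle>0. \tag{1}$$
The map $z:\mathcal A\to\mathbb R^p$ is known and $w^*$ is unknown. The *quadratic model* is the case $v(a)=\phi(a)^\top\Sigma\phi(a)$ with $\Sigma\succeq0$, for which $p=d(d+1)/2$. We put $\kappa=\rho_{\max}^2/\rho_{\min}^2$. No bound on $\rho_{\min}$ or $\rho_{\max}$ is given.

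We consider three successively weaker conditions on the noise $\eta$ of each action $a$. The learner knows which is assumed.

- **(N1)** $\eta$ is Gaussian.
- **(N2)** $\mathbb E e^{s\eta}\le e^{s^2v(a)/2}$ for all $s\in\mathbb R$.
- **(N3)** $\mathbb E\eta^4\le\chi\, v(a)^2$ for a known $\chi$.

Expanding (N2) at $s=0$ gives (N3) with $\chi=3$. For $\epsilon\in(0,1]$ set
$$\Lambda_\epsilon=\epsilon^{-2}\ \text{ under (N1)},\qquad \Lambda_\epsilon=\chi(\epsilon^{-2}+\log 2p)\ \text{ otherwise}.$$
The letters $c$ and $C$ denote positive universal constants.

## 4 Review of noise function estimation

A small example shows what is at stake. Let $d=1$, let all features be $\pm1$, and let $|\theta^*|\le1$. One action has $\rho=1/T$, and the others have $\rho=\sqrt T$. Pulling the quiet action once and then following the estimated sign gives regret at most $4$. A learner that never finds this action has worst-case regret of order $T$.

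We therefore seek an *empirical noise bound*, meaning a function $\widehat\rho$ with
$$\rho(a)\le\widehat\rho(a)\le(1+\epsilon)\rho(a)\qquad\text{for all }a\in\mathcal A. \tag{2}$$
The left inequality keeps confidence sets valid. The right one preserves the value of the quiet actions.

Weltz et al. (2023) regress squared residuals on $z(a)$ under an optimal design. After $n$ pulls, their error bound for $v(a)$ has order $\rho_{\max}^2\sqrt{d^2\log(K/\delta)/n}$. It falls below $\rho_{\min}^2$ only when $n$ is of order $\kappa^2d^2\log(K/\delta)$. A design for the rescaled vectors $z(a)/v(a)$ would avoid $\kappa$, but those vectors involve the quantity to be estimated.

## 5 Empirical noise bounds

If $Y$ and $Y'$ are two rewards of action $a$, then $(Y-Y')^2/2$ has mean $v(a)$ and variance at most $(\chi+1)v(a)^2/2$. It does not involve $\theta^*$. A *probe* of $a$ is the average of $\lceil(\chi+1)/2\rceil$ independent copies. A probe therefore has mean $v(a)$ and variance at most $v(a)^2$. Under (N1) it uses four pulls and is exponentially distributed.

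A *pilot* is a rough estimate of $v(a)$ that serves only as a regression weight. Under (N1) it is the mean of five probes. Otherwise it is the median of $\lceil8\log(40m)\rceil$ means of sixteen probes each, with $m$ as below.

> **Algorithm 1: Empirical noise bound**
>
> Input: a finite set $\mathcal A$, the map $z$, accuracy $\epsilon\in(0,1]$, and $\delta\in(0,1)$.
>
> Set $m=C_0p$ for a universal integer $C_0$, $J=\lceil13\log(2K/\delta)\rceil$, and $N(a)=0$ for all $a$. Repeat for $J$ rounds:
>
> 1. Draw $a_1,\dots,a_m$ independently from $D(a)\propto2^{-N(a)}$.
> 2. For each $i$, obtain a pilot $\tilde v_i$ of $a_i$ and the mean $Z_i$ of $\lceil4/\epsilon^2\rceil$ further probes. If any pilot is zero, end the round.
> 3. For each $a$, solve
> $$s(a)^2=\min\Big\{\sum_i\alpha_i^2\tilde v_i^2:\ \sum_i\alpha_iz(a_i)=z(a)\Big\}, \tag{3}$$
> and put $\widehat v(a)=\sum_i\alpha_iZ_i$ for the minimizing $\alpha$.
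> 4. If (3) is feasible and $\widehat v(a)\ge200\,s(a)$, record $\widehat v(a)$ as a *report* for $a$ and increase $N(a)$ by one.
>
> Output $\widehat\rho(a)^2=(\text{median of the reports for }a)/(1-\epsilon/2)$, or $1$ if there are none.

Step 3 is a single weighted least squares fit, so the running time is polynomial in $K$, $p$, $\Lambda_\epsilon$ and $\log(1/\delta)$.

**Theorem 1.** *Let $\mathcal A$ be finite and assume (1) and (N3). For every $\theta^*$ and $w^*$, Algorithm 1 uses at most*
$$n(\epsilon,\delta)=C\Lambda_\epsilon\,p\log(2K/\delta)$$
*pulls, and its output satisfies (2) with probability at least $1-\delta$.*

The ratio $\kappa$ is absent because leverage scores sum to at most $p$, however the vectors are scaled. A sample of $O(p)$ actions from $D$ thus predicts most actions under $D$ with small relative error. Step 4 recognizes these actions from the data, and reweighting directs later rounds to the others.

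In the quadratic model, running Algorithm 1 on successively finer grids also handles infinitely many actions.

**Theorem 2.** *Assume the quadratic model and (N3). There is a procedure, not given $\kappa$, which with probability at least $1-\delta$ returns a function satisfying (2) after at most*
$$n(\epsilon,\delta)=C\Lambda_\epsilon\,d^2\{d\log(2d\kappa/\epsilon)+\log(1/\delta)\}$$
*pulls.*

## 6 Regret analysis

We compare with the best algorithm that knows $\rho$. For any positive function $\rho$, let $R_T(\pi;\rho,B)$ be the supremum of the regret of policy $\pi$ over environments with $\|\theta^*\|_2\le B$ and $\rho(a)$-subgaussian noise. Fix a nonempty set $\mathcal B\subseteq(0,\infty)$ of candidate norm bounds, and define
$$R_T^*(\rho,B)=\inf_\pi R_T(\pi;\rho,B),\qquad \Gamma_T(\rho)=\inf_\pi\sup_{B\in\mathcal B}\frac{R_T(\pi;\rho,B)}{R_T^*(\rho,B)}.$$
A known norm bound corresponds to $\mathcal B=\{B\}$, and then $\Gamma_T=1$. For $\mathcal B=(0,\infty)$, the number $\Gamma_T(\rho)$ is the best competitive ratio of a norm-agnostic algorithm that is given $\rho$.

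**Theorem 3.** *Assume (N2) and the setting of Theorem 1 or Theorem 2. For $T\ge2$ and $\epsilon\in(0,1]$, there is an algorithm, not given $\rho$, such that for every $\theta^*$ and $w^*$ and every $B\in\mathcal B$ with $B\ge\|\theta^*\|_2$,*
$$\mathcal R_T\le(1+\epsilon)\,\Gamma_T(\rho)\,R_T^*(\rho,B)+\Delta_{\max}\{n(\epsilon/10,1/T)+1\}.$$

The benchmark is specific to the action set and the true noise function, so it includes every benefit of the quiet actions. For Gaussian noise and fixed $\epsilon$, the additive term is $O(\Delta_{\max}\,p\log(KT))$.

The second phase in Theorem 3 runs a nearly optimal known-noise policy, which need not be explicit. We can instead use IDS, which gives an explicit algorithm with no norm bound, ridge penalty or noise input.

> **Algorithm 2: Empirical noise IDS**
>
> Input: a finite set $\mathcal A$, the maps $\phi$ and $z$, and $\delta\in(0,1)$.
>
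> 1. Run Algorithm 1 with $\epsilon=1$. Put $x(a)=\phi(a)/\widehat\rho(a)$.
> 2. Play $2d-1$ actions, with repetition allowed, that maximize the determinant of $W_0=\sum x(a)x(a)^\top$.
> 3. At each later time $t$, use the data from steps 2 and 3 to form $W_t=\sum x(A_s)x(A_s)^\top$ and the least squares estimate $\widehat\theta_t$ with weights $\widehat\rho^{-2}$. With $\beta_t=4\log(1/\delta)+2d\log(2+t/d)$, put
> $$\widehat\Delta_t(a)=\max_b\Big\{\langle\phi(b)-\phi(a),\widehat\theta_t\rangle+\sqrt{\beta_t}\big(\|\phi(b)\|_{W_t^{-1}}+\|\phi(a)\|_{W_t^{-1}}\big)\Big\},$$
> $$I_t(a)=\tfrac12\log\big(1+\|x(a)\|^2_{W_t^{-1}}\big).$$
> Extend both linearly to distributions, and draw $A_t$ from a minimizer $\mu_t$ of $\widehat\Delta_t(\mu)^2/I_t(\mu)$.

Let $\bar\rho\le\rho_{\max}$ be the least number such that every $\phi(a)$ lies in $\bar\rho\cdot\operatorname{conv}\{\pm\phi(b)/\rho(b):b\in\mathcal A\}$. It is small when quiet actions span the features well.

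**Proposition 1.** *Assume (1) and (N2), and put $D_T=\Delta_{\max}+8\bar\rho\sqrt{\beta_T}$. For every $T$, Algorithm 2 satisfies*
$$\mathcal R_T\le\Delta_{\max}\{n(1,\delta)+2d+2\delta T\}+\min\Big\{4\rho_{\max}\beta_T\sqrt T,\ 7\,(D_T\,\bar\rho^2\beta_T^2T^2)^{1/3}\Big\}.$$

Given Theorem 1, this follows from the information ratio analysis of Kirschner et al. (2023) and a norm-free confidence set of the kind used by Gales et al. (2022). The second term in the minimum shows the benefit of learning $\rho$, as it does not involve $\rho_{\max}$.

## 7 Lower bounds

For Gaussian noise and $\delta\le\min\{1/K,1/4\}$, Theorem 1 is optimal on every instance.

**Theorem 4.** *Let $\mathcal A$ be finite, let the $z(a)$ span $\mathbb R^p$, and let $\epsilon\le1/6$ and $\delta\le1/4$. Suppose that a procedure achieves (2) with probability at least $1-\delta$ in every Gaussian environment satisfying (1). Then, in each such environment, its expected number of pulls is at least*
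$$\frac{p}{9\epsilon^2}\log\frac1{2.4\,\delta}.$$

An algorithm that only minimizes regret need not estimate the whole noise function. In the worst case it nevertheless pays the full cost.

**Theorem 5.** *Let $d$ exceed a universal constant and let $T\ge1$. Consider either of the following cases.*

*(a) $K\ge d^3$ and $n^*=d^2\log K$.*

*(b) $\kappa_0\ge(dT)^8$ and $n^*=d^3\log\kappa_0$.*

*There are an action set and a family of Gaussian environments in the quadratic model, with at most $K$ actions in case (a) and with $\kappa\le\kappa_0$ in case (b), such that:*

- *every member has $\|\theta^*\|_2=\Delta_{\max}=1$ and $R_T^*(\rho,1)\le4d$;*
- *every algorithm that is not given $\rho$ has $\mathcal R_T\ge c\min\{T,n^*\}$ on some member.*

Thus a guarantee $\mathcal R_T\le C'R_T^*+n\Delta_{\max}$ forces $n\ge c\min\{T,n^*\}-4C'd$. For Gaussian noise, fixed $\epsilon$ and $T\ge n^*$, the additive term in Theorem 3 is therefore optimal up to a constant in case (b), and in case (a) whenever $\log T=O(\log K)$.

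## 8 Discussion

On a finite action set, the cost of learning a linear variance model to relative accuracy does not depend on how unequal the variances are. The same number of pulls determines the worst-case regret cost of not knowing the noise function. The estimate uses only differences of rewards, so it can precede any method for dealing with an unknown norm.

Our results have several limitations. For non-Gaussian noise, $\Lambda_\epsilon$ contains a term $\log 2p$ that we have not shown to be necessary, and we have not shown that the term $\log T$ in Theorem 3 is needed. We assume that (1) is exact and that actions can be repeated. The constant $C_0$ in our proof is very large, and we have not evaluated the method in simulation.

### Broader Impact Statement

This work is theoretical. Its first phase plays actions without regard to their rewards, which should be weighed in applications where individual outcomes matter.

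---

# Supplementary Materials

## 9 Notation and lemmas

We use the following standard facts.

**(F1)** Since $\log x\ge1-1/x$, we have $\mathrm{KL}(N(\mu,v)\,\|\,N(\mu,v'))\le(v-v')^2/(2vv')$.

**(F2)** (Fano's inequality.) Let $u$ range over a finite set. Suppose that $\mathrm{KL}(\mathbb P_u\|\mathbb Q)\le H$ on a $\sigma$-field containing the event $F_u$. If $\bar P$ and $\bar Q$ are the averages over $u$ of $\mathbb P_u(F_u)$ and $\mathbb Q(F_u)$, then $\bar P\log(1/\bar Q)\le H+\log2$.

**(F3)** (Hardy's inequality.) If $k\ge3$ and $g$ is Lipschitz with compact support in $\mathbb R^k$, then for every $y$,
$$\int\frac{g(x)^2}{\|x-y\|^2}\,dx\le\frac4{(k-2)^2}\int\|\nabla g\|^2 .$$

**(F4)** (Abbasi-Yadkori et al., 2011, Theorem 1.) Let $x_s$ be predictable, let $\xi_s$ be conditionally $1$-subgaussian, and fix $V\succ0$. Put $V_t=V+\sum_{s\le t}x_sx_s^\top$. With probability at least $1-\delta$, for all $t$,
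$$\Big\|\sum_{s\le t}x_s\xi_s\Big\|^2_{V_t^{-1}}\le2\log(1/\delta)+\log(\det V_t/\det V).$$

**(F5)** (Lattimore and György, 2021.) For nonnegative gap and information functions, a distribution minimizing $\widehat\Delta(\mu)^2/I(\mu)$ minimizes $\widehat\Delta(\mu)^3/I(\mu)$ up to a factor $2$.

**(F6)** (Kaufmann et al., 2016.) Suppose that an event determined at a stopping time has probability at least $1-\delta$ in one environment and at most $\delta\le1/2$ in another. Then $\sum_aN_a\mathrm{KL}_a\ge\log(1/(2.4\delta))$. Here $N_a$ is the expected number of pulls of $a$ in the first environment, and $\mathrm{KL}_a$ is the divergence of its reward law there from its law in the second.

The first two lemmas concern one round of Algorithm 1.

**Lemma 1.** *Fix $a_1,\dots,a_m$ and an action $a$ for which (3) is feasible. Let the $\tilde v_i>0$ be independent. Put $r_i=v(a_i)^2/\tilde v_i^2$ and $R_i=\max\{r_i,1/r_i\}$, and suppose that $\mathbb ER_i^2\le36$ for all $i$. Then the minimizer of (3) satisfies*
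$$\mathbb E\,\frac{\sum_i\alpha_i^2v(a_i)^2}{s(a)^2}\le216 .$$

Call a report for $a$ *bad* if it differs from $v(a)$ by more than $\epsilon v(a)/2$.

**Lemma 2.** *In a round with any sampling distribution $D$, each fixed action receives a bad report with probability at most $1/20$. The expected $D$-mass of the actions that receive no report is at most $1/10$.*

The next two lemmas concern a *search problem*. A point $y^*$ is drawn from a prior on a set $\mathcal Y\subset\mathbb R^k$. The learner adaptively chooses $y_t\in\mathcal Y$ and observes a fresh $N(0,\|y_t-y^*\|^2+\xi)$ variable. The problem is *$(n_0,r)$-hard* if, for every $\xi>0$ and every randomized strategy,
$$\mathbb P(\|y_t-y^*\|\le r\text{ for some }t\le n_0)\le1/16 .$$

**Lemma 3.** *For sufficiently large $k$ and every $S\ge k^2$, there is an $(n_0,r)$-hard problem with $|\mathcal Y|\le S$, $r>0$ and $n_0\ge ck\log S$.*

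**Lemma 4.** *For $k\ge3$ and $0<r\le1/(80k)$, there is an $(n_0,r)$-hard problem on $[-1,1]^k$ with $n_0=\lfloor\frac12(k-2)^2\log(1/r)\rfloor$.*

## 10 Proofs of theoretical results

### 10.1 Proof of Lemma 1

Let $\pi_i=\alpha_i^2\tilde v_i^2/s(a)^2$. Then $\sum_i\pi_i=1$, and the quantity to be bounded is $\mathbb E\sum_ir_i\pi_i$.

Fix $i$ and all the other pilots, and put $x=\tilde v_i^2$. Minimize the other terms of (3) for a given $\alpha_i$. If $z(a_i)$ lies in the span of the other sampled vectors, the minimum has the form $e+(\alpha_i-\alpha_0)^2/b$ with $e\ge0$ and $b>0$, because $z(a_i)\ne0$. Otherwise only one value $\alpha_i=\alpha_0$ is feasible, at some cost $e\ge0$, and we put $b=0$. In both cases
$$\alpha_i=\frac{\alpha_0}{1+bx},\qquad s(a)^2=e+\frac{x\alpha_0^2}{1+bx},\qquad \pi_i=\frac{x\alpha_0^2}{(1+bx)\{e+(eb+\alpha_0^2)x\}} .$$
Either $\pi_i$ vanishes identically, or the derivative of $\log\pi_i$ with respect to $\log x$ lies in $[-1,1]$. Writing $\pi_i^0$ for the value at $r_i=1$, we obtain
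$$\pi_i^0/R_i\le\pi_i\le R_i\pi_i^0 .$$
Take expectations over the $i$th pilot. The upper bound gives $\mathbb E\,r_i\pi_i\le36\pi_i^0$. The lower bound and Jensen's inequality give $\mathbb E\pi_i\ge\pi_i^0/\mathbb ER_i\ge\pi_i^0/6$. Hence $\mathbb E\,r_i\pi_i\le216\,\mathbb E\pi_i$. Average over the other pilots and sum over $i$. ∎

### 10.2 Proof of Lemma 2

*Pilots.* Under (N1), $\tilde v_i=v(a_i)G/5$ with $G\sim\mathrm{Gamma}(5,1)$. Hence
$$\mathbb ER_i^2\le5^4\,\mathbb EG^{-4}+5^{-4}\,\mathbb EG^4=\tfrac{625}{24}+\tfrac{1680}{625}<36 .$$
Otherwise, Chebyshev's inequality shows that a mean of sixteen probes errs by more than $v(a_i)/2$ with probability at most $1/4$. By Hoeffding's inequality, a pilot does so with probability at most $1/(40m)$. In this case we analyze the round with each pilot clipped to $[v(a_i)/2,2v(a_i)]$. Clipping changes the round with probability at most $1/40$ and ensures $R_i^2\le16$.

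*Accuracy.* Suppose that (3) is feasible. Given the sampled actions and pilots, $\widehat v(a)$ is unbiased by (1), with variance at most $(\epsilon^2/4)\sum_i\alpha_i^2v(a_i)^2$. By Lemma 1 and Markov's inequality,
$$|\widehat v(a)-v(a)|\le50\,\epsilon\,s(a) \tag{4}$$
fails with probability at most $216/10^4<1/40$. If (4) holds and a report is made, then $v(a)\ge100s(a)$, so the report is not bad. Adding the probability of clipping proves the first claim.

*Coverage.* Draw $a_0\sim D$ independently and, for the analysis only, give it a pilot $\tilde v_0$, clipped in the same way. The vectors $u_i=z(a_i)/\tilde v_i$, $0\le i\le m$, are i.i.d. Their leverage scores
$$\ell_i=u_i^\top\Big(\sum_{j=0}^mu_ju_j^\top\Big)^{\dagger}u_i$$
sum to at most $p$, so $\mathbb E\ell_0\le p/m$.

Put $h=s(a_0)^2/\tilde v_0^2$, with $h=\infty$ if (3) is infeasible. If $h$ is finite, it equals $u_0^\top(\sum_{j\ge1}u_ju_j^\top)^\dagger u_0$, and the Sherman–Morrison formula gives $\ell_0=h/(1+h)$. Otherwise $\ell_0=1$. With $h_0=1/(40\cdot300^2)$ and $C_0=80/h_0$, Markov's inequality gives
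$$\mathbb P(h>h_0)\le\frac{2p}{h_0m}=\frac1{40},\qquad \mathbb P(R_0>40)\le\frac{36}{1600}<\frac1{40}.$$
Outside these events, $s(a_0)^2/v(a_0)^2\le hR_0\le300^{-2}$. If (4) also holds for $a_0$, then $\widehat v(a_0)\ge200s(a_0)$ and a report is made. Including clipping, there are four exceptional events, each of probability at most $1/40$. ∎

### 10.3 Proof of Theorem 1

The number of pulls is immediate from the algorithm.

Let $\Phi_j=\sum_a2^{-N(a)}$ after round $j$. A report halves the weight of its action, so Lemma 2 gives $\mathbb E[\Phi_j\mid\text{past}]\le0.55\,\Phi_{j-1}$. If some action ends with at most $J/2$ reports, then $\Phi_J\ge2^{-J/2}$. This has probability at most
$$K(0.55\sqrt2)^J\le Ke^{-J/4}\le\delta/2 .$$
For a fixed action, each round produces a bad report with conditional probability at most $1/20$. By the Azuma–Hoeffding inequality, the action receives at least $J/4$ bad reports with probability at most $e^{-2J/25}\le\delta/(2K)$.

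So, with probability at least $1-\delta$, every action has a strict majority of reports that are not bad. Then
$$1\le\frac{\widehat\rho(a)^2}{v(a)}\le\frac{1+\epsilon/2}{1-\epsilon/2}\le(1+\epsilon)^2 .\qquad∎$$

### 10.4 Proof of Theorem 2

Choose actions $b_1,\dots,b_d$ whose features have the largest absolute determinant (Awerbuch and Kleinberg, 2004). By Cramer's rule, every feature has coordinates in $[-1,1]^d$ in this basis.

For $j\ge1$ put $t_j=2^j\{1+d^{-1}\log(1/\delta)\}$ and $h_j=e^{-t_j}$. Partition the coordinate cube into at most $(3/h_j)^d$ cells of side at most $h_j$. Choose one action from each occupied cell, and write $a'$ for the representative of $a$. Since $\|\cdot\|_\Sigma$ is a seminorm,
$$|\rho(a)-\rho(a')|\le dh_j\max_i\rho(b_i). \tag{5}$$
At stage $j$, run Algorithm 1 on the representatives and the $b_i$, with accuracy $\epsilon/4$ and failure probability $e^{-dt_j}$. Call the output $\widehat\rho_j$, and put $e_j=dh_j\max_i\widehat\rho_j(b_i)$. If $e_j\le(\epsilon/10)\min\widehat\rho_j$, stop and return $\widehat\rho(a)=\widehat\rho_j(a')+e_j$.

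The failure probabilities sum to at most $\delta$. Suppose that no stage fails. Then (5) gives $\widehat\rho\ge\rho$. At termination $e_j\le\epsilon\rho(a')/8$, so
$$\frac{\widehat\rho(a)}{\rho(a)}\le\frac{1+3\epsilon/8}{1-\epsilon/8}\le1+\epsilon .$$
The procedure has stopped once $h_j\le\epsilon/(13d\sqrt\kappa)$. The last stage therefore has $t_j\le\max\{t_1,2\log(13d\sqrt\kappa/\epsilon)\}$. Stage $j$ uses at most $C\Lambda_\epsilon d^3t_j$ pulls, and summing this geometric series proves the bound. ∎

### 10.5 Proof of Theorem 3

Compute a noise bound with accuracy $\epsilon/10$ and $\delta=1/T$, and round its values up to integer powers of $1+\epsilon/10$. The result $\widehat\rho$ ranges over a countable set of functions. With $\zeta=(1+\epsilon/10)^2$, success implies $\rho\le\widehat\rho\le\zeta\rho$. For each possible $\widehat\rho$, fix a policy whose competitive ratio is at most $\zeta\Gamma_T(\widehat\rho)$. Run this policy for the remaining rounds.

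For any policy $\pi$, let $\pi'$ apply $\pi$ to the rewards divided by $\zeta$. This division maps an environment with bounds $(\widehat\rho,B)$ to one with bounds $(\rho,B)$, and it divides the gaps by $\zeta$. Hence $R_T(\pi';\widehat\rho,B)\le\zeta R_T(\pi;\rho,B)$ for all $B$. Since $R_T^*$ is monotone in the noise function,
$$R_T^*(\rho,B)\le R_T^*(\widehat\rho,B)\le\zeta R_T^*(\rho,B),\qquad\Gamma_T(\widehat\rho)\le\zeta\Gamma_T(\rho).$$
On success, the true noise is $\widehat\rho$-subgaussian by (N2). The second phase then has conditional expected regret at most $\zeta^3\Gamma_T(\rho)R_T^*(\rho,B)$, where $\zeta^3\le1+\epsilon$, and the first phase costs at most $\Delta_{\max}n(\epsilon/10,1/T)$. Failure contributes at most $\delta T\Delta_{\max}=\Delta_{\max}$. ∎

### 10.6 Proof of Proposition 1

Condition on a first phase with $\rho\le\widehat\rho\le2\rho$.

We first apply the exchange argument for exact designs (see Madan et al., 2019). Add any $x(a)$ to the vectors of step 2. The resulting $2d$ leverage scores sum to $d$, and deleting a vector with score $\ell$ multiplies the determinant by $1-\ell$. By maximality of $\det W_0$, the added vector has the smallest score, which is at most $1/2$. Therefore $\|x(a)\|_{W_0^{-1}}\le1$.

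It follows that $I_t(a)\ge\|x(a)\|^2_{W_t^{-1}}/4$. The arithmetic–geometric mean inequality also gives
$$\log\frac{\det(W_t+W_0)}{\det W_0}\le d\log(2+t/d),\qquad\sum_{t\le T}I_t(A_t)=\frac12\log\frac{\det W_{T+1}}{\det W_0}\le\frac{\beta_T}4,$$
where the sum is over the rounds of step 3. Apply (F4) with $V=W_0$ and use $W_t+W_0\preceq2W_t$. With probability at least $1-\delta$, all the events $E_t=\{\|\widehat\theta_t-\theta^*\|^2_{W_t}\le\beta_t\}$ hold.

Let $b$ maximize $\|x(b)\|_{W_t^{-1}}$. By the definition of $\bar\rho$, every action satisfies
$$\|\phi(a)\|_{W_t^{-1}}\le2\bar\rho\|x(b)\|_{W_t^{-1}}\le2\bar\rho .$$
So $\Delta\le\widehat\Delta_t\le D_T$ on $E_t$. Let $U$ be the action with the largest upper confidence bound, and put $e=\widehat\Delta_t(U)=2\sqrt{\beta_t}\|\phi(U)\|_{W_t^{-1}}$. Then
$$I_t(U)\ge\frac{e^2}{64\beta_T\rho_{\max}^2},\qquad I_t(b)\ge\frac{e^2}{64\beta_T\bar\rho^2}.$$
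On $E_t$, the distribution with mass $e/D_T$ on $b$ and the rest on $U$ has estimated gap at most $2e$ and information at least $e^3/(64\beta_T\bar\rho^2D_T)$. By (F5), on $E_t$,
$$\widehat\Delta_t(\mu_t)^2\le64\beta_T\rho_{\max}^2I_t(\mu_t),\qquad\widehat\Delta_t(\mu_t)^3\le1024\beta_T\bar\rho^2D_TI_t(\mu_t).$$
The event $E_t$ is determined before round $t$. Hölder's inequality and $\mathbb E\sum_tI_t(\mu_t)\le\beta_T/4$ therefore bound $\mathbb E\sum_t\mathbf 1_{E_t}\Delta(A_t)$ by each term of the stated minimum. Steps 1 and 2 and the two failure events account for the rest. ∎

### 10.7 Proof of Theorem 4

Fix the environment. Let $N_a$ be the expected number of pulls of $a$, and assume that $N=\sum_aN_a$ is finite. Put $u_a=z(a)/v(a)$ and $V=\sum_aN_au_au_a^\top$. There are a vector $h$ and an action $b$ with
$$\max_a|\langle u_a,h\rangle|=\langle u_b,h\rangle=1,\qquad h^\top Vh\le N/p .$$
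If $V$ is singular, rescale a vector in its kernel. Otherwise let $b$ maximize $\|u_b\|^2_{V^{-1}}$. This maximum is at least $p/N$, because $\sum_aN_a\|u_a\|^2_{V^{-1}}=p$. Take $h=V^{-1}u_b/\|u_b\|^2_{V^{-1}}$ and apply the Cauchy–Schwarz inequality.

Replace $w^*$ by $w^*+3\epsilon h$. Each $v(a)$ is multiplied by $1+3\epsilon\langle u_a,h\rangle\ge1/2$, and $v(b)$ is multiplied by $1+3\epsilon>(1+\epsilon)^2$. So no output satisfies (2) in both environments. By (F6) and (F1),
$$\log\frac1{2.4\,\delta}\le9\epsilon^2h^\top Vh\le\frac{9\epsilon^2N}p .\qquad∎$$

### 10.8 Proof of Lemma 3

*Construction.* Choose a prime $q\in[k/4,k/2]$. Let $\mathcal C$ consist of the $q^2$ unit vectors
$$q^{-1/2}\big(e^{2\pi i(ax^2+bx)/q}\big)_{x\in\mathbb Z_q},\qquad a,b\in\mathbb Z_q,$$
viewed in $\mathbb R^{2q}\subseteq\mathbb R^k$. By the quadratic Gauss sum, distinct members have inner product at most $q^{-1/2}$ in absolute value (Wootters and Fields, 1989).

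Put $\lambda=1/10$ and $L=\lfloor\log S/\log q^2\rfloor\ge1$. Let $\mathcal Y$ consist of the points $\sum_{l=1}^L\lambda^l\omega_l$ with $\omega\in\mathcal C^L$, and let the word $\omega^*$ of $y^*$ be uniform. If two words first differ at position $\ell$, the distance between their points is at least
$$\lambda^\ell\Big(\sqrt{2-2q^{-1/2}}-\tfrac29\Big)\ge\lambda^\ell . \tag{6}$$
With $r=\lambda^L/2$, success therefore means querying $y^*$ itself. Put $G=10^{-4}q\log q$ and $n_0=\lfloor LG/4\rfloor$, so that $n_0\ge ck\log S$.

*Reduction to one level.* Let $\ell_t$ be the first position at which the word of $y_t$ differs from $\omega^*$, with $\ell_t=\infty$ if there is none. Define
$$\tau_l=\min\{t:\ell_t>l\},\qquad G_l=\sum_{t<\tau_l}\lambda^{2(l-\ell_t)}.$$
We claim that, for each $l\le L$,
$$\mathbb P(\tau_l\le n_0,\ G_l\le G)\le1/32 . \tag{7}$$
On success, every $\tau_l$ is at most $n_0$ and $\sum_lG_l\le2n_0\le LG/2$. At least half of the events in (7) then occur. So (7) and Markov's inequality prove the lemma.

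*A reference law.* Fix $l$, the strategy's random seed, and every $\omega_j^*$ with $j\ne l$. Write $\mathbb P_u$ for the law when $\omega_l^*=u$. The quantities
$$j_t=\min\{\ell_t,l\},\qquad g_t=\lambda^{2(l-j_t)},\qquad x_t=y_t-\sum_{j\ne l}\lambda^j\omega_j^*$$
are functions of the query that do not depend on $u$. The terms before position $j_t$ cancel in $x_t$. Hence
$$x_t=\lambda^{j_t}\sum_{u'\in\mathcal C}b_t(u')\,u',\qquad\sum_{u'}|b_t(u')|\le3,$$
with coefficients that also do not depend on $u$.

Under $\mathbb P_u$, response $t$ has variance $v_t=\|x_t-\lambda^lu\|^2+\xi$. Let $\mathbb Q$ be the law under which it has variance $v_t^0=\|x_t\|^2+\lambda^{2l}+\xi$. Then $v_t^0\ge v_t/2$ and
$$|v_t-v_t^0|\le2\lambda^{l+j_t}\big(|b_t(u)|+3q^{-1/2}\big).$$
For $t<\tau_l$, (6) gives $v_t\ge\lambda^{2j_t}$. By (F1), the divergence contributed by such a response is at most
$$8g_t\{b_t(u)^2+9/q\}. \tag{8}$$

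*Proof of (7).* Let $\sigma$ be the smaller of $n_0$ and the first $t$ with $\sum_{s\le t}g_s>G$. Let $\sigma_u$ be the first $t$ at which either the queried word begins with $(\omega_1^*,\dots,\omega_{l-1}^*,u)$, or $\sum_{s\le t}g_sb_s(u)^2>1$. Under $\mathbb P_u$, the event in (7) implies $F_u=\{\sigma_u\le\sigma\}$.

On every path, $\sum_{s\le\sigma}g_s\le G+1$. A query that triggers the first condition has $g_s=1$, so at most $G+1$ values of $u$ meet that condition by time $\sigma$. Since $\sum_ub_s(u)^2\le9$, at most $9(G+1)$ meet the second. The average of $\mathbb Q(F_u)$ is thus at most $10(G+1)/q^2$.

Each query is determined by the earlier responses. So $F_u$ is determined by the responses strictly before $\min\{\sigma,\sigma_u\}$, all of which precede $\tau_l$. By (8) and the chain rule, their divergence is at most $8+72G/q$. By (F2), the probability in (7) is at most
$$\frac{9+72G/q}{\log\big(q^2/\{10(G+1)\}\big)} .$$
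This tends to $0.0072$ as $q\to\infty$, which proves (7) for large $k$. ∎

### 10.9 Proof of Lemma 4

We track Fisher information as in the van Trees inequality (Gill and Levit, 1995), and use Hardy's inequality to control its growth.

Fix the strategy's random seed. Take the prior density $f_0(x)=\prod_j\cos^2(\pi x_j/2)$ on $[-1,1]^k$. Let $f_t$ be the joint density of $y^*=x$ and the first $t$ responses, and put $\mathcal J_t=\mathbb E\|\nabla_x\log f_t\|^2$. Then $\mathcal J_0=\pi^2k$.

The score of each response has mean zero given $x$ and the past. With $v_t(x)=\|y_t-x\|^2+\xi$, this gives
$$\mathcal J_t-\mathcal J_{t-1}=\mathbb E\frac{\|\nabla v_t\|^2}{2v_t^2}\le2\,\mathbb E\|y_t-y^*\|^{-2}.$$
For fixed past responses, $y_t$ is fixed, and $\sqrt{f_{t-1}}$ is a compactly supported Lipschitz function of $x$. Applying (F3) and integrating over the past gives
$$\mathbb E\|y_t-y^*\|^{-2}\le\mathcal J_{t-1}/(k-2)^2 .$$
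Hence $\mathcal J_t\le\{1+2/(k-2)^2\}\mathcal J_{t-1}$, and summing the geometric series yields
$$\sum_{t\le n_0}\mathbb E\|y_t-y^*\|^{-2}\le\tfrac12\mathcal J_0\,e^{2n_0/(k-2)^2}\le5k/r .$$
By Markov's inequality, the success probability is at most $5kr\le1/16$. ∎

### 10.10 Proof of Theorem 5

*Construction.* Let $k=\lfloor d/2\rfloor$. In case (a), take the search problem of Lemma 3 with $S=K/k$. In case (b), take that of Lemma 4 with $r=\kappa_0^{-1/4}$. In both cases $kn_0\ge cn^*$.

The actions are the pairs $(i,y)\in\{1,\dots,k\}\times\mathcal Y$, and we call $i$ the *group* of the action. Put $\phi(i,y)=(e_i,\iota y)$, padded with a zero if $d$ is odd. Here $e_i$ is a standard basis vector of $\mathbb R^k$, and $\iota>0$ is so small that $\|\iota y\|\le1/T$ on $\mathcal Y$. Draw $y_1^*,\dots,y_k^*$ independently from the prior, and set
$$v(i,y)=M(\|y-y_i^*\|^2+\xi),\qquad M=64T/r^2,\qquad\xi=1/(MT^2).$$
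Both $y-y_i^*$ and $e_i$ are linear functions of $\phi(i,y)$, so $v$ is a positive semidefinite quadratic form in the features. In case (b),
$$\kappa\le1+4k/\xi\le130\,dT^3\kappa_0^{1/2}\le\kappa_0 .$$
Finally let $\theta^*=(e_I,0)$ with $I$ uniform and independent of the $y_i^*$. Actions in group $I$ are optimal, and all others have gap $1$.

*Known noise.* Each action $(i,y_i^*)$ has $\rho=1/T$. Pull each of these once, and then commit to the one with the largest observed reward. For any $\|\theta^*\|_2\le1$ and any $\rho$-subgaussian noise, the regret is at most
$$3k+T\Big(2\,\mathbb E\max_{i\le k}|\eta_i|+\frac2T\Big)\le3k+2\sqrt k+2\le4d .$$

*Unknown noise.* Consider the first $T_1=\min\{T,\lfloor kn_0/16\rfloor\}$ rounds. Let $\mathbb P_i$ be the joint law of the hidden points and the history when $I=i$, and let $\mathbb P_0$ be this law when $\theta^*=0$. Let $H_i$ be the event that some action $(i,y)$ with $\|y-y_i^*\|\le r$ is played, and let $N_i$ count the pulls of group $i$.

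Under $\mathbb P_0$, the other groups can be simulated without knowing $y_i^*$. The pulls of group $i$ therefore define a randomized strategy for the search problem. Hence
$$\frac1k\sum_i\mathbb P_0(H_i)\le\frac1{16}+\frac1k\sum_i\mathbb P_0(N_i>n_0)\le\frac1{16}+\frac{T_1}{kn_0}\le\frac18 .$$
Let $\mathbb P_i'$ be the law under which the actions $(i,y)$ with $\|y-y_i^*\|>r$ have mean $1$ and all others have mean $0$. The former have variance at least $Mr^2$, so $\mathrm{KL}(\mathbb P_0\|\mathbb P_i')\le T/(2Mr^2)=1/128$. By Pinsker's inequality, the total variation distance is at most $1/16$.

The laws $\mathbb P_i$ and $\mathbb P_i'$ agree outside $H_i$. So, for $t\le T_1$,
$$\mathbb P_i(A_t\text{ is in group }i)\le\mathbb P_0(A_t\text{ is in group }i)+\mathbb P_0(H_i)+\tfrac1{16}.$$
The average of the right side over $i$ is at most $1/k+3/16\le1/2$. The regret averaged over the family is therefore at least $T_1/2\ge c\min\{T,n^*\}$, and some member of the family has regret at least this large. ∎
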